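# A Note on the Smallest Signal Detectable with a Fixed Prior in High Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a signal Bayesian variable selection can detect when the coefficient prior depends on the model only through its size and is not tuned to the sample size, dimension or design. We work in Gaussian regression with $\log p\approx n^\omega$ and a uniform prior on models of size at most $n^\kappa$, where $\omega,\kappa>0$ and $\omega+\kappa<1$. Consistency is required uniformly over well-conditioned designs and nonzero coefficients of magnitude between $n^{-m}$ and $1$. We find the exact critical value of $m$ for independent priors, for hierarchical priors, and for all such priors. The three values are distinct, and each is below the information-theoretic value $(1-\omega)/2$. A new family of multiscale nonlocal priors reaches every exponent below the hierarchical value, and so improves on all independent priors.

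## 1 Introduction

This note concerns recovery of the support $\mathcal J_0$ of $\beta_0\in\mathbb R^p$ in the model
$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N(0,I_n).$$
Only models with at most $q$ covariates are entertained. We assume

- **(A1)** $p=\lceil\exp(n^\omega)\rceil$ and $q=\lceil n^\kappa\rceil$, where $\omega,\kappa>0$ and $\omega+\kappa<1$.

Signals below the order $\sqrt{\log p/n}\asymp n^{-(1-\omega)/2}$ cannot in general be recovered (Wainwright, 2009). The strongest Bayesian consistency results use priors that are tuned to $p$ (Castillo et al., 2015; Yang et al., 2016; Lee et al., 2024).

Nonlocal priors (Johnson and Rossell, 2010, 2012) vanish at the origin, and are meant to make a penalty on the model space unnecessary. Shin et al. (2018) proved consistency for the product inverse moment prior (piMOM), with a fixed true model and a scale that grows with $p$. Bian and Wu (2017) gave each coefficient its own inverse-gamma scale. They argued that the resulting prior, spiMOM, is less sensitive to its hyperparameter and detects signals $n^{-m}$ for $m<1/3$, even with a constant hyperparameter. Cao et al. (2020) and Cao and Lee (2024) studied a shared scale, with a hyperprior depending on $n$ and a true model of fixed size. Rossell (2022) gave necessary conditions for consistency under several standard priors.

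We ask how far the two aims of Bian and Wu, freedom from tuning and detection of small signals, can be met together by any prior at all. Under the uniform model prior and the conditions of Section 2.1, we obtain the exact exponents. For example, when $\omega=\kappa=1/3$ they are as follows.

| Class of priors | Critical exponent $m$ |
|---|---|
| Fixed, independent (attained by spiMOM with a large constant scale) | $1/4$ |
| Fixed, hierarchical | $2/7\approx0.286$ |
| Fixed, arbitrary | $(31-\sqrt{97})/72\approx0.294$ |
| Tuned to $n$ | $1/3$ |

The lower bounds need no smoothness, symmetry or density. They exploit the fact that bias in the estimates of true coefficients can draw a correlated null covariate into the model. For the lasso this is the reason for the irrepresentable condition (Zhao and Yu, 2006; see also Loh and Wainwright, 2017). Zhang et al. (2017) proved a lower bound over all separable penalties, for the prediction error of local optima. We know of no earlier lower bound on signal strength that covers all fixed priors.

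## 2 Main Results

### 2.1 Set up and notation

Fix $0<c_L<1<c_U$ and $m>0$, and write $b=n^{-m}$. The design and the truth satisfy:

- **(B1)** Every column of $X$ has squared norm $n$. For $|\mathcal J|\le2q$, the eigenvalues of $n^{-1}X_{\mathcal J}^TX_{\mathcal J}$ lie in $[c_L,c_U]$.
- **(C1)** $|\mathcal J_0|\le q$, and $b\le|\beta_{0j}|\le1$ for all $j\in\mathcal J_0$.

A *fixed prior* is a sequence $\Pi=(\Pi_k)_{k\ge1}$ of probability measures on $\mathbb R^k$ that does not depend on $n$, $p$ or $X$. It may depend on the constants $\omega,\kappa,m,c_L,c_U$. With $\ell$ the log-likelihood and coordinates listed in increasing order, put
$$\mathcal M_{\mathcal J}=\int e^{\ell(\beta_{\mathcal J})}\,\Pi_{|\mathcal J|}(d\beta_{\mathcal J}),\qquad \mathcal M_\emptyset=e^{\ell(0)},\qquad P(\mathcal J\mid Y)\propto\mathcal M_{\mathcal J}\,\mathbf I(|\mathcal J|\le q).$$
We say that $\Pi$ *detects* $n^{-m}$ if $\mathbb E\,P(\mathcal J_0\mid Y)\to1$ uniformly over all $X$ and $\beta_0$ satisfying (B1) and (C1). This property is preserved when $m$ decreases.

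We call $\Pi$ *hierarchical* if $\Pi_k=\int Q^{\otimes k}\nu(dQ)$ for one mixing law $\nu$. This allows any number of shared hyperparameters. We call $\Pi$ *independent* if $\Pi_k=\Pi_1^{\otimes k}$. This includes all coordinatewise scale mixtures. The *power prior* of index $\alpha>0$ is the independent prior with density
$$\pi(x)\propto|x|^{-(r+1)}\exp(-\varphi|x|^{-\alpha}),\qquad r,\varphi>0.$$
Here piMOM is $(\alpha,\varphi)=(2,\tau)$, and spiMOM is $(\alpha,\varphi)=(1,2\sqrt\lambda)$.

To describe the exponents, let
$$\alpha_0=\frac{2\omega}{1-\omega},\qquad f(\alpha)=\frac1{2+\alpha}-\frac{\kappa}{2+2\alpha},\qquad \Phi(m)=\frac{(1-2m)^2}{1-2m+\kappa m}.$$
The function $\Phi$ decreases from $1$ to $0$ on $(0,1/2)$. Define
$$m_{\rm ind}=\max_{\alpha\ge\alpha_0}f(\alpha),\qquad m_{\rm hier}=\frac{1-\omega}{2+\kappa},\qquad m_{\rm all}=\Phi^{-1}(\omega).$$
With $x=(1+\alpha)/(2+\alpha)$ we have $f=(1-x)(1-\kappa/(2x))$, so
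$$m_{\rm ind}=\begin{cases}\dfrac{1-\omega}2\Big(1-\dfrac\kappa{1+\omega}\Big),&\kappa\le(1+\omega)^2/2,\\[2mm] \big(1-\sqrt{\kappa/2}\big)^2,&\text{otherwise.}\end{cases}$$
Since $f(\alpha)\le(1-\kappa/2)/(2+\alpha)$ and $1-2m-\kappa m<\Phi(m)<1-2m$,
$$0<m_{\rm ind}<m_{\rm hier}<m_{\rm all}<(1-\omega)/2.$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and $Z\sim N(0,I_k)$. The positive constants $c,C$ do not depend on $n$ or $k$. We put $\rho=\min(1-c_L,c_U-1)$ and $\Theta_n=\{x\in\mathbb R^k:b\le|x_j|\le1\text{ for all }j\}$, and we set
$$G_{n,k}(z)=-\log\int e^{-n\|z-x\|^2/2}\,\Pi_k(dx),\qquad R_{n,k}=\sqrt{G_{n,k}}.$$

### 2.2 A multiscale nonlocal prior and the critical exponents

Bian and Wu attach one inverse-gamma variable to each coefficient. We attach one to each order of magnitude, and let all coefficients share it.

**Proposition 1.** *Fix $\alpha>0$. Let $\tau_0,\tau_1,\dots$ be independent, with $\tau_i$ inverse-gamma of shape $1/2$ and scale $4^{i\alpha-1}$. Given these, draw the coefficients independently from the law with density*
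$$\tfrac14\exp\Big\{-\sum_{i\ge0}\tau_i(1-2^i|x|)_+^2\Big\},\qquad 0<|x|\le2,$$
*whose remaining mass is uniform on $2<|x|\le4$. Then the marginal density on $\mathbb R^k$ satisfies $\pi_k\le4^{-k}e^{-U}$, with equality on $[-2,2]^k$, where*
$$U=\sum_{i\ge0}U_i,\qquad U_i(x)=2^{i\alpha}\Big\{\sum_j(1-2^i|x_j|)_+^2\Big\}^{1/2}.$$

**Remark 1.** We call this the *multiscale prior* of index $\alpha$. It is hierarchical and nonlocal. The Lipschitz constant of $U_i$ is at most $2^{i(1+\alpha)}$ in every dimension, whereas that of a separable penalty grows like $\sqrt k$.

We also use a *weighted multiscale prior*, which imitates a complexity prior without reference to $p$. For $\gamma>0$ and $w_k=\exp(-k^{1+\gamma})$, it has density $w_k\pi_k$ plus $1-w_k$ times the uniform density on $[5,5+4e^{k^\gamma}]^k$. This density is at most $w_k4^{-k}e^{-U}$, with equality on $[-2,2]^k$.

The lower bounds start from the following lemma.

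**Lemma 1.** *Assume (A1), and let $\Pi$ detect $n^{-m}$, where $m<(1-\omega)/2$. Let $h=b$. If $\Pi$ is independent, $h$ may instead be any positive sequence with $nh^2\to\infty$ and $\int e^{2nh|t|-nt^2/2}\Pi_1(dt)\ge3$. Then, uniformly over $1\le k<q$ and $v,v'\in\Theta_n$ with $\Delta=\|v-v'\|\ge6h/\rho$,*
$$\mathbb P\Big\{G_{n,k}(v'+Z/\sqrt n)\le G_{n,k}(v+Z/\sqrt n)+2n\Delta^2\Big\}\to1.$$

**Remark 2.** Lemma 1 says that the smoothed log-prior must be flat where signals may lie. Rejecting null covariates forces it to be very negative near zero. A fixed prior must satisfy both demands at every sample size, and the region near zero for one sample size contains signals for a larger one.

**Theorem 1.** *Assume (A1), and let a fixed prior detect $n^{-m}$. Then $m\le m_{\rm all}$. If the prior is hierarchical, then $m\le m_{\rm hier}$. If it is independent, then $m\le m_{\rm ind}$. If it is a power prior of index $\alpha$, then $\alpha\ge\alpha_0$ and $m\le f(\alpha)$.*

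Each of these bounds on $m$ is sharp.

**Theorem 2.** *Assume (A1), and write $\mu=1/(2+\alpha)$.*

1. *Let $\alpha>\alpha_0$, or let $\alpha=\alpha_0$ with $\varphi$ sufficiently large. The power prior of index $\alpha$ detects $n^{-m}$ for every $m<f(\alpha)$.*
2. *If $\mu<m_{\rm hier}$, the multiscale prior of index $\alpha$ detects $n^{-m}$ for every $m<\mu$.*
3. *If $\mu<m_{\rm all}$, the weighted multiscale prior of index $\alpha$ with $\gamma=(1-2\mu)/\kappa$ detects $n^{-m}$ for every $m<\mu$.*

**Remark 3.** It is essential that the prior be fixed. Independent uniform priors on $b/2\le|x|\le2$, which depend on $n$, detect $n^{-m}$ for every $m<(1-\omega)/2$; see the end of Section 3.4.

**Corollary 1.** *Assume (A1), and consider spiMOM with fixed $r$ and $\lambda$. Let $\omega<1/3$, or let $\omega=1/3$ with $\lambda$ sufficiently large. Then spiMOM detects $n^{-m}$ if $m<1/3-\kappa/4$, and does not if $m>1/3-\kappa/4$. When $\omega=1/3$, no fixed independent prior has a larger critical exponent. When $\omega>1/3$, spiMOM detects no $n^{-m}$.*

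**Remark 4.** The growth conditions of Bian and Wu allow, for instance, $\omega=\kappa=1/10$. They use a Laplace approximation and a boundedness condition on the score, neither of which appears here. For the exact Gaussian posterior with constant $\lambda$, their range $m<1/3$ is recovered only as $\kappa\to0$.

## 3 Proofs

We use two standard facts (Boucheron et al., 2013, Theorems 3.20 and 5.5). If $F$ is an $L$-Lipschitz function of a standard normal vector, then $\operatorname{Var}F\le L^2$ and $\mathbb Ee^{-F}\le e^{-\mathbb EF+L^2/2}$.

### 3.1 Proof of Proposition 1

On $2<|x|\le4$ the conditional density is at most $1/4$, and all the terms $(1-2^i|x|)_+$ vanish. Hence the joint conditional density is at most
$$4^{-k}\exp\Big\{-\sum_i\tau_i\sum_j(1-2^i|x_j|)_+^2\Big\},$$
with equality on $[-2,2]^k$. When no coordinate is zero, the sum has finitely many nonzero terms.

An inverse-gamma variable $\tau$ of shape $1/2$ and scale $\lambda$ satisfies $\mathbb Ee^{-\tau y}=e^{-2\sqrt{\lambda y}}$. This is the integral that Bian and Wu use to derive spiMOM. Applying it to each $\tau_i$ proves the claim. ∎

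### 3.2 Proof of Lemma 1

Let $u=(v'-v)/\Delta$, padded with zeros to length $n$, and let $\bar\rho=\sqrt{1-\rho^2}$. We build three designs. In each, the first $k$ columns are $\sqrt n\,e_1,\dots,\sqrt n\,e_k$. Column $k+1$ is $\sqrt n\,e_{k+1}$ in $X^0$, and is $\pm\sqrt n(\rho u+\bar\rho e_{k+1})$ in $X^\pm$. The normalized Gram matrix of these $k+1$ columns has eigenvalues in $[1-\rho,1+\rho]$.

The other columns vanish in the first $q$ rows and have entries $\pm\sqrt{n/(n-q)}$ elsewhere. A normalized $N\times p$ matrix of random signs has, with high probability, all $s$-column Gram eigenvalues in $[1-\rho,1+\rho]$ when $s\log p\le c(\rho)N$ (Baraniuk et al., 2008, Theorem 5.2). Since $q\log p=o(n)$, the signs can be chosen so that all three designs satisfy (B1).

We run five experiments with the same noise $\varepsilon$. With probability tending to one, $P(\mathcal J_0\mid Y)\ge3/4$ in all five, and $w=\varepsilon_{k+1}/\sqrt n$ satisfies $|w|\le h$. Work on this event. Write $Z=(\varepsilon_1,\dots,\varepsilon_k)$, $G=G_{n,k}$, and
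$$z=v+Z/\sqrt n,\qquad z'=v'+Z/\sqrt n,\qquad K_z(x)=e^{-n\|z-x\|^2/2}.$$

First take $X^0$ with true coefficients $(v,b)$ on $[k+1]$. Then
$$\frac{\mathcal M_{[k+1]}}{\mathcal M_{[k]}}=e^{G(z)}\int K_z(x)e^{n(b+w)t-nt^2/2}\,\Pi_{k+1}(dx,dt)\ge3.$$
For $h=b$ this gives
$$\int K_z(x)e^{2nh|t|-nt^2/2}\,\Pi_{k+1}(dx,dt)\ge3e^{-G(z)}.\tag{1}$$
For an independent prior and the other choices of $h$, (1) is the hypothesis on $h$.

Next take $X^\pm$ with true coefficients $v$ on $[k]$, and let $d(x)=u^T(z-x)$. Then
$$\frac{\mathcal M_{[k+1]}}{\mathcal M_{[k]}}=e^{G(z)}\int K_z(x)e^{\pm nt(\rho d(x)+\bar\rho w)-nt^2/2}\,\Pi_{k+1}(dx,dt)\le1.$$
If $|d(x)|\ge\Delta/2$, then $|\rho d(x)+\bar\rho w|\ge2h$. Adding the two inequalities, the region $|d(x)|\ge\Delta/2$ contributes at most $2e^{-G(z)}$ to the integral in (1).

Finally take $X^\pm$ with true coefficients $v'$. This replaces $z$ by $z'$ and $d(x)$ by $d(x)+\Delta$. On the region $|d(x)|<\Delta/2$ we have $d(x)+\Delta\ge\Delta/2$ and $K_z\le e^{n\Delta^2}K_{z'}$. So this region contributes at most $2e^{n\Delta^2-G(z')}$ to the integral in (1).

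Therefore $3e^{-G(z)}\le2e^{-G(z)}+2e^{n\Delta^2-G(z')}$. Since $n\Delta^2\to\infty$, the lemma follows. ∎

### 3.3 Proof of Theorem 1

All the claimed bounds on $m$ are below $(1-\omega)/2$, so we may assume $m<(1-\omega)/2$. The statements below hold for large $n$, uniformly in $1\le k<q$.

**Lemma 2.** *(a) The function $R_{n,k}$ is $\sqrt{n/2}$-Lipschitz and is nondecreasing in $n$. Also $G_{sn,k}\le sG_{n,k}$ for $s\ge1$.*

*(b) If $R=R_{n,k}(v)$, then $\Pi_k\{x:\frac n2\|x-v\|^2\le R^2+1\}\ge\frac12e^{-R^2}$.*

*(c) Suppose also $R\le n$, and put $\bar R^2=R^2+2k\log n$. There exist $x\in\mathbb R^k$ and $a\ge0$ such that $a^2+\frac n2\|x-v\|^2\le\bar R^2$ and*
$$R_{n',k}(y)\le\Big(a^2+\tfrac{n'}2\|y-x\|^2\Big)^{1/2}+\sqrt k\qquad\text{for all }y\text{ and all }n'\le2n.$$

*Proof.* (a) The Lipschitz bound is familiar in empirical Bayes theory (Jiang and Zhang, 2009). Let $\mathbb E_z$ be expectation under the law proportional to $K_z(x)\Pi_k(dx)$. Then $\nabla G=n\mathbb E_z(z-x)$ and $\mathbb E_ze^{n\|z-x\|^2/2}=e^G$. Jensen's inequality gives $\|\nabla G\|^2\le2nG$, which is the Lipschitz bound. Monotonicity is clear, and the last claim is again Jensen's inequality.

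(b) The complement of the ball contributes at most $e^{-R^2-1}$ to $\int K_v\,d\Pi_k=e^{-R^2}$.

(c) The ball meets at most $(6n)^k$ cubes of a grid with mesh $n^{-1/2}$. One of them, $B$, therefore has $\int_BK_v\,d\Pi_k\ge e^{-\bar R^2}$. Let $x$ be the point of its closure nearest to $v$, and let $a^2=-\log\Pi_k(B)$. This gives the first inequality. The second follows from $G_{n',k}(y)\le a^2+\frac{n'}2(\|y-x\|+\sqrt{k/n})^2$. ∎

**Lemma 3.** *Let $\Pi$ detect $n^{-m}$.*

*(a) $G_{n,k}(0)\ge ckn^\omega$.*

*(b) $R_{n,k}(b\mathbf 1)\le C\sqrt{kn}\,b$.*

*(c) If $v_0,\dots,v_N\in\Theta_n$ and consecutive points are at distance at most $2b$, then*
$$R_{n,k}(v_N)\le\big(R_{n,k}(v_0)^2+CNnb^2\big)^{1/2}+C(N+\sqrt k).$$

*Proof.* (a) Take $\beta_0=0$ and any design satisfying (B1). For $|\mathcal J|=k$, let $\varepsilon_{\mathcal J}$ be the projection of $\varepsilon$ on the span of $X_{\mathcal J}$. We have
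$$\varepsilon^TX_{\mathcal J}x-\tfrac12\|X_{\mathcal J}x\|^2\ge-\tfrac12\|\varepsilon_{\mathcal J}\|^2-c_Un\|x\|^2.$$
By Lemma 2(a), $\log(\mathcal M_{\mathcal J}/\mathcal M_\emptyset)\ge-\frac12\|\varepsilon_{\mathcal J}\|^2-2c_UG_{n,k}(0)$. With probability at least $1/2$, the average of $\|\varepsilon_{\mathcal J}\|^2$ over these models is at most $2k$. With probability tending to one, $\sum_{|\mathcal J|=k}\mathcal M_{\mathcal J}\le\mathcal M_\emptyset$. Jensen's inequality now gives $2c_UG_{n,k}(0)\ge\log\binom pk-k$.

(b) Take $X^0$ with true coefficients $b\mathbf 1$ on $[k]$, and let $z=b\mathbf 1+Z/\sqrt n$. The inequality $\mathcal M_{[k]}\ge\mathcal M_\emptyset$ reads $G_{n,k}(z)\le n\|z\|^2/2$. With positive probability it holds together with $\|Z\|^2\le2k$. Now apply Lemma 2(a).

(c) Let $v,v'$ be consecutive points. Obtain $v''\in\Theta_n$ by moving one coordinate of $v$ by $9b/\rho$. Applying Lemma 1 to $(v,v'')$ and $(v'',v')$ shows that, with probability tending to one,
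$$G_{n,k}(v'+Z/\sqrt n)\le G_{n,k}(v+Z/\sqrt n)+Cnb^2.$$
The variable $R_{n,k}(v+Z/\sqrt n)$ has variance at most $1/2$. It is therefore within $2$ of its mean $H(v)$ with probability at least $7/8$, and the same holds at $v'$. Hence $H(v')\le(H(v)^2+Cnb^2)^{1/2}+4$. By induction,
$$H(v_N)\le(H(v_0)^2+CNnb^2)^{1/2}+4N.$$
Finally, $|H-R_{n,k}|\le\sqrt k$ by Lemma 2(a). ∎

The next lemma links different sample sizes. It is here that we use that the prior is fixed. Put
$$\theta_n=n^{-m}\log n,\qquad E_n(k)=k^{-1/2}R_{n,k}(\theta_n\mathbf 1).$$

**Lemma 4.** *Let the fixed prior $\Pi$ detect $n^{-m}$. Then $E_n(k)\le C\sqrt n\,\theta_n$, and*
$$E_{2n}(k)\le\Big(1+\frac C{\log n}\Big)E_n(k)+C\big(k^{-1/4}\sqrt n\,\theta_n+\log n\big).$$

*Proof.* The first claim follows from Lemmas 2(a) and 3(b). Write $\theta=\theta_n$ and $v=\theta\mathbf 1$, and take $R,\bar R,x,a$ from Lemma 2(c). Note that $\bar R\le C\sqrt{kn}\,\theta$. We first show that $x$ is close to $\Theta_n$.

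Let $T=\{j:|x_j|>1\}$ and $S=\sum_{j\in T}|x_j|$. Define $y\in\Theta_n$ by $y_j=\operatorname{sign}x_j$ on $T$ and $y_j=\theta$ off $T$. For $j\in T$,
$$(|x_j|-\theta)^2-(|x_j|-1)^2\ge(1-\theta)^2|x_j|\ge|x_j|/2.$$
Hence $R_{n,k}(y)\le(\bar R^2-nS/4)^{1/2}+\sqrt k$.

We can go from $y$ to $v$ within $\Theta_n$ in at most $CS/b$ steps of length at most $2b$, changing one coordinate at a time. A jump from $-b$ to $b$ is one step. Lemma 3(c) gives
$$R\le\big(\bar R^2-nS/4+CSnb\big)^{1/2}+CS/b+C\sqrt k\le\bar R-\frac{nS}{16\bar R}+\frac{CS}b+C\sqrt k.$$
Here $\bar R/(nb)\le C\sqrt{q/n}\log n\to0$ and $\bar R-R\le\sqrt{2k\log n}$. Therefore $nS/\bar R\le C\sqrt{k\log n}$, and so
$$\sqrt n\,S\le\bar R/\log n.$$

Let $D$ be the number of indices with $x_j<b$. Each has $|x_j-\theta|\ge\theta/2$, so $D\le8\bar R^2/(n\theta^2)$ and
$$\sqrt{nD}\,b\le3\bar R/\log n.$$
Let $y'$ be a point of $\Theta_n$ nearest to $x$. Then $\|y'-x\|\le S+b\sqrt D$, and Lemma 2(c) gives
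$$R_{2n,k}(y')\le(1+4/\log n)\bar R+\sqrt k.$$
Also $\|y'\|\le C\theta\sqrt k$, and $y'$ has at most $D$ negative coordinates.

At sample size $2n$, move from $y'$ to $b\operatorname{sign}y'$, then to $b\mathbf 1$, then to $\theta_{2n}\mathbf 1$. The first and third moves are segments in $\Theta_{2n}$, each requiring at most $C\sqrt k\log n$ steps. By Lemma 3(c), they increase $R_{2n,k}$ by at most $C(k^{1/4}\sqrt n\,\theta+\sqrt k\log n)$. By Lemma 2(a), the second move increases it by at most $2\sqrt{nD}\,b\le6\bar R/\log n$. Adding these bounds and dividing by $\sqrt k$ proves the lemma. ∎

For the rest of this subsection, sample sizes are powers of two, and $\lesssim$ hides a constant times a power of $\log n$. The product of the factors $1+C/\log n'$ over powers of two $n'\le n$ is $\lesssim1$. So for large $n_0\le n$ and $k<q_{n_0}$,
$$E_n(k)\lesssim E_{n_0}(k)+k^{-1/4}n^{1/2-m}+1.\tag{2}$$

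In the other direction, let $n_1\le n$ and $k<q_{n_1}$. Lemmas 2(a) and 3(a) give $cn_1^{\omega/2}\le E_n(k)+\sqrt{n_1}\,\theta_n$. Fix $\zeta>\zeta_0:=(1-\omega)/(2m)$, noting that $\zeta_0>1$. For $n\asymp n_1^\zeta$ the last term is negligible, so
$$E_n(k)^2\ge cn_1^\omega.\tag{3}$$

**Case I: arbitrary priors.** Fix $0<\xi<\omega\kappa/(1-2m)$. Then $\xi<\kappa$. Take $k=\lceil n_1^\xi\rceil$, and let $n_0$ be the least power of two with $q_{n_0}>k$. By Lemma 4,
$$E_{n_0}(k)^2\lesssim n_1^{\xi(1-2m)/\kappa},$$
which is a smaller power than $n_1^\omega$. So (2) and (3) force $\omega\le\zeta(1-2m)-\xi/2$. Letting $\zeta$ and $\xi$ approach their limits, we get
$$\omega\le\frac{(1-\omega)(1-2m)}{2m}-\frac{\omega\kappa}{2(1-2m)}.$$
This rearranges to $\omega\le\Phi(m)$, that is, $m\le m_{\rm all}$.

**Case II: hierarchical priors.** Let $W(Q)=\int e^{-n(\theta_n-t)^2/2}Q(dt)$. Then $e^{-E_n(k)^2}=\|W\|_{L^k(\nu)}$, so $E_n(k)$ is nonincreasing in $k$. With $k_n=q_n-1$ we have $E_{2n}(k_{2n})\le E_{2n}(k_n)$. Iterating Lemma 4 therefore gives
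$$E_n(k_n)\lesssim n^{1/2-m-\kappa/4}+1.\tag{4}$$
Now use (2) with $n_0=n_1$ and $k=k_{n_1}$, and compare with (3). This yields $\omega\le\zeta(1-2m)-\kappa/2$. Letting $\zeta\downarrow\zeta_0$ gives $m\le m_{\rm hier}$.

**Case III: independent priors.** Now $E_n=E_n(k)$ does not depend on $k$. Define
$$A_0=\limsup_n\frac{\log(1+E_n^2)}{\log(1/\theta_n)}.$$
By (3), $A_0\ge\omega/(m\zeta_0)=\alpha_0$. By (4), $mA_0<1-2m$. In particular $E_n^2+\log n=o(n\theta_n^2)$, and Lemma 2(b) gives
$$\Pi_1[\theta_n/2,2\theta_n]\ge\tfrac12e^{-E_n^2}.\tag{5}$$

Fix $A$ with $A_0<A<(1-2m)/m$, and put $h=n^{-1/(2+A)}$. Then $h\le b$ and $nh^2=h^{-A}$. Some power of two $n'$ has $\theta_{n'}\in[h/4,h/2]$, so (5) gives $\Pi_1[h/8,h]\ge e^{-o(nh^2)}$. On this interval $2nht-nt^2/2\ge nh^2/8$. Thus Lemma 1 applies with this $h$.

Let $k=q-1$ and $I_n=[\theta_n/2,2\theta_n]$. Put
$$L(x)=\{\mathbb E\,G_{n,1}(x+Z_1/\sqrt n)\}^{1/2},\qquad \bar L=\max_{I_n}L.$$
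By Lemma 2(a), $L$ is $\sqrt{n/2}$-Lipschitz and $|L-R_{n,1}|\le1$.

Take $x,x'\in I_n$ with $\Delta=\sqrt k|x-x'|\in[6h/\rho,12h/\rho]$. The difference
$$G_{n,k}(x'\mathbf 1+Z/\sqrt n)-G_{n,k}(x\mathbf 1+Z/\sqrt n)$$
is a sum of $k$ independent and identically distributed terms with mean $L(x')^2-L(x)^2$. Factoring the difference of squares shows that each term has $L^2$ norm at most $\sqrt{2n}\,|x-x'|\bar L$. The sum therefore has standard deviation at most $\sqrt{2n}\,\Delta\bar L$. Lemma 1 and Chebyshev's inequality give
$$L(x')^2-L(x)^2\le C|x-x'|(nh+\sqrt n\,\bar L)/\sqrt k.$$
By subdivision, this holds for all $x,x'\in I_n$ with $\sqrt k|x-x'|\ge6h/\rho$. For closer points, $L(x')\le L(x)+Ch\sqrt{n/k}$. Taking $x'$ to be a maximizer of $L$, we obtain in both cases
$$\bar L\le L(x)+CB_n\quad\text{for all }x\in I_n,\qquad B_n=(nh\theta_n)^{1/2}q^{-1/4}+\theta_n\sqrt{n/q}.\tag{6}$$

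Apply Lemma 2(c) in dimension one with $v=\theta_n$. It gives a point $x=\theta_n(1+o(1))$, which lies in $I_{2n}$, such that $R_{2n,1}(x)\le E_n+C\sqrt{\log n}$. Using (6) at sample size $2n$, we get
$$E_{2n}\le E_n+C(B_{2n}+\sqrt{\log n}).$$
Sum over powers of two and let $A\downarrow A_0$. Since $A_0>0$,
$$mA_0\le\max\Big\{1-\frac1{2+A_0}-m-\frac\kappa2,\ 1-2m-\kappa\Big\}.$$
The first alternative is $m\le f(A_0)$. The second is $m\le(1-\kappa)/(2+A_0)$, which also implies $m\le f(A_0)$. As $A_0\ge\alpha_0$, we conclude that $m\le m_{\rm ind}$.

For a power prior of index $\alpha$, (5) gives $E_n^2\ge c\theta_n^{-\alpha}$. Restricting the integral defining $G_{n,1}(\theta_n)$ to $[\theta_n,\theta_n+n^{-1/2}]$ gives $E_n^2\le C\theta_n^{-\alpha}$. Hence $A_0=\alpha$, which proves the last claim. ∎

### 3.4 Proof of Theorem 2

All three parts follow from one criterion, in which the prior is allowed to depend on $n$. Put $K=2+8/c_L$.

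**Lemma 5.** *Let $m<(1-\omega)/2$, and let $\Pi_k$ have permutation-symmetric densities $\pi_k$, with $\pi_0=1$. Suppose that for large $n$ there are numbers*
$$\Lambda=o(nb),\qquad\delta=o(nb^2),\qquad T_0=0,\qquad T_l\ge K(l\log p+\Lambda^2/n)\quad(1\le l\le q),$$
*and for each $s\le q$ a permutation-symmetric $\Lambda$-Lipschitz function $V$ on $\mathbb R^s$, such that:*

- **(D1)** *$\pi_s(x)\ge e^{-V(x)}$ whenever $b/2\le|x_j|\le2$ for all $j$.*
- **(D2)** *For all $0\le d\le s$, $x\in\mathbb R^{s-d}$ and $t\in\mathbb R^l$ with $s-d+l\le q$,*
$$\pi_{s-d+l}(x,t)\le\exp\{-V(x,0)+d\delta+c_Ln\|t\|^2/8-T_l\}.$$

*Then $\Pi$ detects $n^{-m}$.*

*Proof.* Let $s=|\mathcal J_0|$. Let $\hat\beta$ be the least squares estimator on $\mathcal J_0$, with residual $\hat\varepsilon$. By Gaussian tail bounds, the event
$$\|X^T\hat\varepsilon\|_\infty\le2\sqrt{n\log p},\qquad\|\hat\beta-\beta_0\|_\infty\le b/4$$
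has probability tending to one uniformly. Fix data in this event.

Let $\xi\sim N(0,I_n)$ be an auxiliary vector. For $\mathcal S\subseteq\mathcal J_0$ put
$$W_{\mathcal S}=(X_{\mathcal S}^TX_{\mathcal S})^{-1}X_{\mathcal S}^T\xi,\qquad C_{\mathcal S}=(2\pi)^{|\mathcal S|/2}\det(X_{\mathcal S}^TX_{\mathcal S})^{-1/2},$$
where $W_{\mathcal S}$ is padded with zeros to length $s$. Put $\sigma=\Lambda/\sqrt{c_Ln}$ and $\bar V=\mathbb EV(\hat\beta+W_{\mathcal J_0})$. With probability at least $1/2$, both $V(\hat\beta+W_{\mathcal J_0})\le\bar V+2\sigma$ and $\|W_{\mathcal J_0}\|_\infty\le b/4$. So (D1) gives
$$\mathcal M_{\mathcal J_0}\ge\tfrac12C_{\mathcal J_0}\exp\{\ell(\hat\beta)-\bar V-2\sigma\}.\tag{7}$$

Now let $\mathcal J\ne\mathcal J_0$. Write $\mathcal S=\mathcal J\cap\mathcal J_0$, $\mathcal F=\mathcal J\setminus\mathcal J_0$, $l=|\mathcal F|$ and $d=s-|\mathcal S|$. For $\beta_{\mathcal J}=(x,t)$,
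$$\ell(x,t)=\ell(\hat\beta)+\hat\varepsilon^TX_{\mathcal F}t-\tfrac12\|X_{\mathcal S}x+X_{\mathcal F}t-X_{\mathcal J_0}\hat\beta\|^2.$$
For fixed $t$, let $\tilde\beta$ be the maximizer over $x$, padded with zeros to length $s$. Put $a=\|\tilde\beta-\hat\beta\|$, and note that $a^2\ge db^2/2$. By (B1),
$$\ell(x,t)\le\ell(\hat\beta)+2\sqrt{nl\log p}\,\|t\|-\tfrac{c_Ln}2(\|t\|^2+a^2)-\tfrac12\|X_{\mathcal S}(x-\tilde\beta_{\mathcal S})\|^2.$$

The vector $X_{\mathcal J_0}(W_{\mathcal J_0}-W_{\mathcal S})$ is a projection of $\xi$ of rank $d$. Hence $\mathbb E\|W_{\mathcal J_0}-W_{\mathcal S}\|^2\le d/(c_Ln)$, and
$$\int e^{-\frac12\|X_{\mathcal S}(x-\tilde\beta_{\mathcal S})\|^2-V(x,0)}dx=C_{\mathcal S}\,\mathbb Ee^{-V(\tilde\beta+W_{\mathcal S})}\le C_{\mathcal S}\exp\{-\bar V+\Lambda a+\sigma\sqrt d+\sigma^2/2\}.$$
Since the columns have squared norm $n$, we have $C_{\mathcal S}/C_{\mathcal J_0}\le n^{d/2}$. Moreover,
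$$\Lambda a\le\frac{c_Lna^2}4+\sigma^2,\qquad2\sqrt{nl\log p}\,\|t\|\le\frac{c_Ln\|t\|^2}8+\frac{8l\log p}{c_L}.$$
After applying (D2), the remaining integral is $\int e^{-c_Ln\|t\|^2/4}dt\le1$. Combining with (7),
$$\log\frac{\mathcal M_{\mathcal J}}{\mathcal M_{\mathcal J_0}}\le2+3\sigma^2+d\Big(\log n+\delta-\frac{c_Lnb^2}8\Big)+\frac{8l\log p}{c_L}-T_l.$$
If $l\ge1$, the term $3\sigma^2$ is absorbed by $T_l$. If $l=0$, then $d\ge1$ and $\sigma^2=o(nb^2)$. Since $\log p=o(nb^2)$, the right side is at most $2-2(l+d)\log p$ in both cases.

At most $p^j$ models have $l+d=j$. Therefore $\sum_{\mathcal J\ne\mathcal J_0}\mathcal M_{\mathcal J}/\mathcal M_{\mathcal J_0}\le e^2/(p-1)$. ∎

In each case below $m<\mu\le(1-\omega)/2$. Hence $b^{-\alpha}$ and $n^{1-2\mu}$ are both $o(nb^2)$.

**Case I: the power prior.** Let $g=-\log\pi$ and $V(x)=\sum_jg(\max(|x_j|,b/2))$. Then (D1) holds, and we can take $\Lambda=C\sqrt q\,b^{-1-\alpha}$. The condition $m<f(\alpha)$ gives $\Lambda^2/n=o(n^{1-2\mu})$, and hence $\Lambda=o(nb)$.

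For large $n$, $g$ is decreasing on $(0,b/2]$. So (D2) holds with $\delta=g(b/2)=O(b^{-\alpha})$ and
$$T_l=l\inf_t\{g(t)+c_Lnt^2/8\}.$$
Since $g(t)\ge\frac\varphi2|t|^{-\alpha}-C$, we have $T_l\ge c\,l\varphi^{2\mu}n^{1-2\mu}$ for large $n$, with $c$ depending only on $\alpha$ and $c_L$. Finally, $1-2\mu\ge\omega$, with equality only when $\alpha=\alpha_0$. Lemma 5 therefore applies under the stated conditions.

**Case II: the multiscale prior.** Call $i$ *coarse* if $2^i\le2/b$, and *fine* otherwise. Let
$$V(x)=s\log4+\sum_{i\text{ coarse}}U_i(x).$$
The fine terms vanish when all $|x_j|\ge b/2$, so (D1) holds. We can take $\Lambda=Cb^{-1-\alpha}$. Then $\Lambda^2/n=o(n^{1-2\mu})$ because $m<\mu$.

Appending $d$ zeros increases $\sum_{\rm coarse}U_i$ by at most $C\sqrt d\,b^{-\alpha}$. Also $U(x,t)\ge\sum_{\rm coarse}U_i(x)+\sum_{\rm fine}U_i(t)$. Thus (D2) holds with $\delta=Cb^{-\alpha}$ and
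$$T_l=\inf_{t\in\mathbb R^l}\Big\{\sum_{i\text{ fine}}U_i(t)+c_Ln\|t\|^2/8\Big\}.$$

To bound $T_l$, put $\eta=(n\sqrt l)^{-\mu}=o(b)$, and choose $i$ with $2\eta\le2^{-i}<4\eta$. This $i$ is fine. If at least half of the $|t_j|$ exceed $\eta$, the quadratic term is at least $c\,ln\eta^2$. Otherwise $U_i(t)\ge c\sqrt l\,\eta^{-\alpha}=c\,ln\eta^2$. Hence
$$T_l\ge c\,l^{1-\mu}n^{1-2\mu}.\tag{8}$$
This dominates $\Lambda^2/n$. For $l\le q$ it also gives $T_l/l\ge cn^{1-(2+\kappa)\mu}$, which dominates $\log p$ when $\mu<m_{\rm hier}$. Lemma 5 applies.

**Case III: the weighted multiscale prior.** We have
$$(s-d+l)^{1+\gamma}\ge s^{1+\gamma}-(1+\gamma)q^\gamma d+l^{1+\gamma}.$$
So the argument of Case II gives (D1) and (D2) after adding $s^{1+\gamma}$ to $V$, $(1+\gamma)q^\gamma$ to $\delta$, and $l^{1+\gamma}$ to $T_l$. Here $q^\gamma=O(n^{1-2\mu})=o(nb^2)$.

The new $T_l$ still dominates $\Lambda^2/n$. By (8) and the weighted arithmetic–geometric mean inequality,
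$$T_l/l\ge c\big(l^{-\mu}n^{1-2\mu}+l^\gamma\big)\ge cn^{(1-2\mu)\gamma/(\gamma+\mu)}=cn^{\Phi(\mu)}.$$
This dominates $\log p$ when $\mu<m_{\rm all}$, and Lemma 5 applies. ∎

For the tuned prior of Remark 3, apply Lemma 5 with $V=s\log(4-b)$, $\Lambda=0$, $\delta=\log4$ and $T_l=c_Llnb^2/32$.

### 3.5 Proof of Corollary 1

Apply Theorems 1 and 2 with $\alpha=1$ and $\varphi=2\sqrt\lambda$. We have $f(1)=1/3-\kappa/4$, and $\alpha_0\le1$ exactly when $\omega\le1/3$. If $\omega=1/3$, then $\alpha_0=1$ and $\kappa<2/3<(1+\omega)^2/2$, so $m_{\rm ind}=f(1)$. ∎

## 4 Conclusion

Under (A1), (B1), (C1) and the uniform model prior, every fixed prior misses the information limit by a power of $n$, and we have found the smallest such power. Coordinatewise scale mixing cannot do better than the power priors, whereas sharing hyperparameters across coefficients can.

The results concern the worst well-conditioned design and Gaussian noise of known variance. The multiscale construction uses the known upper bound on the coefficients. We have not settled what happens at the critical exponents themselves, and we have not addressed posterior computation.
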